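\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Ls}{\mathbf{L}}
\newcommand{\NL}{\mathcal{N}_{\mathbf{L}}}

\title{A Short Proof of the Representer Theorem\\ for Adaptive Vector-Valued Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the representer theorem of Guillemet and Unser for vector-valued inverse problems. The regularizer is an inner or outer total-variation norm of $\Ls\{\bb f\}$, where $\Ls$ is a matrix of differential operators with a null space of dimension $N$. The theorem says that, with $M$ measurements, the solution set is the weak$^\star$-closed convex hull of $\Ls$-splines made of at most $M-N$ atoms. Our proof rests on one dimension count: if $\bb f$ is an extreme solution and $\Ls\{\bb f\}$ is a sum of pieces whose norms add up, then the pieces span at most $M-N$ dimensions. Explicit pieces then give the theorem for both families of norms. No abstract representer theorem is used, and the extreme points of the unit ball of measures are never determined. For outer norms, the same count shows that $\Ls\{\bb f\}$ has at most $M-N+D-1$ Dirac masses over all of its $D$ components, a bound that can be attained.
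\end{abstract}

\noindent\textbf{Keywords:} representer theorems, vector splines, total variation, extreme points

\noindent\textbf{MSC Classification:} 41A15, 46G10, 46N10, 47A52

\section{Introduction}

The problem studied here is the recovery of a function $\bb f:\R\to\R^D$ from $M$ linear measurements $\bb y\approx\bb V\{\bb f\}$. These may be, for instance, noisy samples of some coordinates of a trajectory. Finitely many numbers cannot determine $\bb f$, so one selects a reconstruction by minimizing
\begin{equation}\label{eq:J}
\J(\bb f)=E(\bb y,\bb V\{\bb f\})+\lambda\norm{\Ls\{\bb f\}}.
\end{equation}
Here $E$ is a convex data term, $\lambda>0$, the operator $\Ls$ is a square matrix of differential operators, and $\norm{\cdot}$ is a total-variation norm on vector measures. Guillemet and Unser \cite[Theorem 4]{GU} proved that the extreme minimizers of \eqref{eq:J} are splines with few knots. They treat two families of norms, which they call inner and outer.

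\subsection{The Known Strategy: Extreme Points of the Unit Ball}

The proof in \cite{GU} has three layers. First, the search space and its predual are described through a right inverse of $\Ls$ whose kernel has a controlled support. Second, the abstract theorem of Boyer et al.\ \cite{Boyer}, which builds on theorems of Dubins and Klee \cite{Dubins,Klee}, expresses an extreme minimizer through extreme points of a unit ball in a quotient space. Third, these points are identified. This takes a theorem of Werner \cite{Werner} for inner norms, and a theorem on direct sums of Banach spaces \cite{DS}, \cite[Lemma 1]{UA} for outer norms.

\subsection{A Direct Strategy: Splitting the Solution}

We work with the single measure $\bb m=\Ls\{\bb f\}$, where $\bb f$ is an extreme minimizer, and cut it into finitely many pieces whose norms add up to $\norm{\bb m}$. If the pieces spanned too many dimensions, we could reweight them in two opposite ways without changing the measurements or the cost. Hence $\bb m$ is a linear combination of a few pieces. Cutting along intervals shows that $\bb m$ has a finite support. Cutting its weights in $\R^D$ then finishes the proof.

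\subsection{Contributions}

\begin{itemize}
\item \textbf{A Self-Contained Proof.} Theorem \ref{th:main} is \cite[Theorem 4]{GU}, with the same hypotheses and conclusions. The second and third layers above are replaced by Lemmas \ref{lem:split} and \ref{lem:rank}, each proved in a few lines. Of the first layer, we keep only the solvability of $\Ls\{\bb f\}=\bb m$ and a change of coordinates. No result of \cite{GU} is invoked.

\item \textbf{One Argument for Both Norms.} An outer norm is in general not additive over disjoint sets, which blocks the classical scalar argument. The product formula \eqref{eq:product} removes this obstacle. After it, the two cases are treated together.

\item \textbf{A Finer Count for Outer Norms.} The theorem allows $D(M-N)$ scalar Dirac masses, where $N$ is the dimension of the null space of $\Ls$. Corollary \ref{cor:count} gives the bound $M-N+D-1$.
\end{itemize}

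\subsection{Related Work}

\begin{itemize}
\item \textbf{Scalar Measures and Splines.} The scalar theorem goes back to Fisher and Jerome \cite{FJ} and was extended by Unser, Fageot, and Ward \cite{UFW}. Reweighting a measure on disjoint sets to contradict extremality is a classical device in that setting and in moment problems; see Pinelis \cite{Pinelis}. Lemma \ref{lem:rank} borrows this idea. We allow the pieces to overlap and to be linearly dependent, so that one lemma controls both the knots and the directions of the weights.

\item \textbf{Abstract Representer Theorems.} Other approaches to the second layer are found in \cite{BC,Duval} and \cite[Appendix A]{UA}. Henrion, Kru\v{z}\'ik, and Weis \cite[Theorem 2.6 and Proposition 3.2]{HKW} recently gave a short proof of Dubins' bound, based on the injectivity of the constraint map on the face generated by an extreme point. The injectivity in our proof of Lemma \ref{lem:rank} is a concrete counterpart of theirs. All these results end at extreme points of an abstract convex set, so they leave the third layer in place. From Dubins' bound, one must also factor out the null space and remove one surplus atom. None of these steps occurs below.

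\item \textbf{Vector-Valued Problems.} Periodic planar curves with the Euclidean inner norm are treated in \cite{LDAU}. For products of Banach spaces, \cite[Theorem 2]{UA} allows $M$ atoms in each component, and $M$ in total when the outer norm is $\ell_1$. Our setting is that of \cite{GU}. The adjugate formula and the coordinates used in Section \ref{sec:space} also appear there.
\end{itemize}

\subsection{Notations and Classical Tools}

Vectors and matrices are bold, operators act through braces, and $\D$ is the derivative. We write $\mathcal D$ for test functions, $\mathcal D'$ for distributions, and $\C_0$ for continuous functions that vanish at infinity. The space $\M(\R)$ of finite signed Borel measures carries the total-variation norm $\norm{\cdot}_{\M}$. The restriction of a measure $m$ to a set $B$ is $m|_B=m(\cdot\cap B)$. Besides basic measure and distribution theory, we use four textbook theorems.
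\begin{itemize}
\item[] \emph{Riesz} \cite[Theorem 6.19]{RudinRCA}. The space $\M(\R)$ is isometrically the dual of $\C_0(\R)$.
\item[] \emph{Banach--Alaoglu} \cite[Chapter 3]{RudinFA}. A bounded, weak$^\star$-closed subset of the dual of a Banach space is weak$^\star$-compact.
\item[] \emph{Krein--Milman} \cite[Chapter 3]{RudinFA}. A nonempty, convex, weak$^\star$-compact set is the weak$^\star$-closed convex hull of its extreme points.
\item[] \emph{Minkowski} \cite[Corollary 1.4.5]{Schneider}. A compact convex subset of $\R^D$ is the convex hull of its extreme points.
\end{itemize}

\section{Vector-Valued Measures and Their Splittings}\label{sec:measures}

\subsection{Outer and Inner Norms}

Fix a norm $\norm{\cdot}_{\Z'}$ on $\R^D$. It is \emph{monotone} if $\norm{\bb a}_{\Z'}\le\norm{\bb b}_{\Z'}$ whenever $|a_d|\le|b_d|$ for all $d$. The space $\M(\R,\R^D)=\M(\R)^D$ is the dual of $\C_0(\R,\R^D)$. For $\bb m=(m_d)_{d=1}^D$ in this space, the \emph{outer} and \emph{inner} norms are, respectively,
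\begin{equation}\label{eq:norms}
\norm{\bb m}_{\M,\Z'}=\norm{\left(\norm{m_d}_{\M}\right)_{d=1}^D}_{\Z'}
\qquad\text{and}\qquad
\norm{\bb m}_{\Z',\M}=\sup_{\pi}\sum_{B\in\pi}\norm{\bb m(B)}_{\Z'},
\end{equation}
where $\pi$ runs over the finite Borel partitions of $\R$. Outer norms are considered only when $\norm{\cdot}_{\Z'}$ is monotone. From now on, $\norm{\bb m}$ denotes one of the two norms, fixed once and for all. Proposition \ref{prop:norm} is standard; we include its proof in Appendix \ref{app:measures}.

\begin{proposition}\label{prop:norm}
The functional $\norm{\cdot}$ is a weak$^\star$-lower-semicontinuous norm, equivalent to $\sum_d\norm{m_d}_{\M}$.
\end{proposition}

\begin{definition}
A \emph{spike} with weight $\bb a\in\R^D$ is a measure of the form
\[
\begin{cases}
\bb a\odot\bm\delta_{\bb x}=(a_d\delta_{x_d})_{d=1}^D,\quad\bb x\in\R^D,&\text{for outer norms},\\
\bb a\,\delta_x,\quad x\in\R,&\text{for inner norms}.
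\end{cases}
\]
It is an \emph{atom} if $\bb a\ne\bb 0$ and $\bb a/\norm{\bb a}_{\Z'}$ is an extreme point of the unit ball of $\norm{\cdot}_{\Z'}$.
\end{definition}

By \eqref{eq:norms}, a spike has norm $\norm{\bb a}_{\Z'}$; in the outer case, this uses that a monotone norm ignores signs. Since the unit ball is symmetric, every nonzero real multiple of an atom is an atom.

\subsection{Splitting Along a Partition}

\begin{definition}
A \emph{splitting} of $\bb m$ is a finite family $(\bm\mu_j)_j$ in $\M(\R,\R^D)$, whose members are called \emph{pieces}, such that
\[
\bb m=\sum_j\bm\mu_j\qquad\text{and}\qquad\norm{\bb m}=\sum_j\norm{\bm\mu_j}.
\]
\end{definition}

If a piece is replaced by a splitting of that piece, the result is again a splitting of $\bb m$. Lemma \ref{lem:split}, proved in Appendix \ref{app:measures}, provides pieces in which each component lives on a single interval.

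\begin{lemma}\label{lem:split}
Let $B_1,\dots,B_R$ be intervals that partition $\R$. Every $\bb m\in\M(\R,\R^D)$ has a splitting in which each piece is of the form
\[
\left(c_d\,m_d|_{B_{i_d}}\right)_{d=1}^D,\qquad c_d\ge0,\quad i_d\in\{1,\dots,R\}.
\]
For inner norms, one can require that $i_1=\dots=i_D$ in each piece.
\end{lemma}

\section{The Search Space}\label{sec:space}

\subsection{Green's Matrix and Null Space}

A \emph{matrix differential operator} (MDO) $\Ls$ is a $D\times D$ matrix of real polynomials in $\D$. It is called \emph{invertible} if $\det(\Ls)$ is not the zero polynomial. Its null space in $\mathcal D'(\R,\R^D)$ is $\NL$. A \emph{Green's matrix} is a matrix $\bb G$ of distributions with $\Ls\{\bb G\}=\bb I\delta$. It is \emph{causal} if it is supported in $[0,\infty)$. Everything we need about $\Ls$ is in Proposition \ref{prop:L}, which is proved in Appendix \ref{app:space}.

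\begin{proposition}\label{prop:L}
An invertible MDO $\Ls$ maps $\mathcal D'(\R,\R^D)$ onto itself, has a null space of finite dimension $N$, and has a unique causal Green's matrix $\bb G_{\Ls}$.
\end{proposition}

\subsection{The Weak\texorpdfstring{$^\star$}{*} Topology}

The search space is
\[
\M_{\Ls}=\left\{\bb f\in\mathcal D'(\R,\R^D):\ \Ls\{\bb f\}\in\M(\R,\R^D)\right\}.
\]
Fix any $\bm\phi_1,\dots,\bm\phi_N\in\mathcal D(\R,\R^D)$ for which $\bm\Phi\{\bb f\}=(\langle\bb f,\bm\phi_n\rangle)_{n=1}^N$ maps $\NL$ bijectively onto $\R^N$. Such functions exist because test functions separate the points of $\NL$. Every admissible system in the sense of \cite[Definition 5]{GU} is a valid choice. The linear map
\begin{equation}\label{eq:coord}
\M_{\Ls}\to\M(\R,\R^D)\times\R^N,\qquad\bb f\mapsto(\Ls\{\bb f\},\bm\Phi\{\bb f\}),
\end{equation}
is a bijection. Indeed, $\Ls\{\bb f\}=\bb m$ has a solution by Proposition \ref{prop:L}, and exactly one correction in $\NL$ gives $\bm\Phi\{\bb f\}$ a prescribed value. Thus $\M_{\Ls}$ is the dual of $\C_0(\R,\R^D)\times\R^N$, where a pair $(\bb v,\bb c)$ acts by
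\[
\bb f\mapsto\langle\Ls\{\bb f\},\bb v\rangle+\sum_{n=1}^Nc_n\langle\bb f,\bm\phi_n\rangle.
\]
These functionals define the weak$^\star$ topology, which is the one used in \cite{GU}.\footnote{In \cite[Theorem 3]{GU}, the pair $(\bb v,\bb c)$ is written as $\Ls^\star\{\bb v\}+\sum_nc_n\bm\phi_n$. We keep the pair, since this distribution need not determine it. For the scalar operator $\mathrm L=\D+1$, one has $\phi_1=\mathrm L^\star\{v\}$ with $v(x)=\int_x^\infty\mathrm e^{x-t}\phi_1(t)\,\mathrm dt$, and $v\in\C_0(\R)$. The sum in that theorem should therefore be read as an external direct sum. This is also how the predual is obtained in the proof of \cite[Theorem 2, Item 2]{GU}.}

\section{Resolution of the Inverse Problem}\label{sec:main}

\subsection{The Problem and Its Assumptions}

Fix $\bb y\in\R^M$ and $\lambda>0$. Let $\mathcal V$ be the set of minimizers over $\M_{\Ls}$ of the functional $\J$ in \eqref{eq:J}. The assumptions are those of \cite[Section 4.1]{GU}.
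\begin{itemize}
\item[] \textbf{Assumption 1.} The MDO $\Ls$ satisfies $\det(\Ls)\ne0$.
\item[] \textbf{Assumption 2.} The map $\bb V$ is a weak$^\star$-continuous linear surjection from $\M_{\Ls}$ onto $\R^M$.
\item[] \textbf{Assumption 3.} If $\bb q\in\NL$ and $\bb V\{\bb q\}=\bb 0$, then $\bb q=\bb 0$. In particular, $N\le M$.
\item[] \textbf{Assumption 4.} In the outer case, $\norm{\cdot}_{\Z'}$ is monotone.
\item[] \textbf{Assumption 5.} The function $E(\bb y,\cdot):\R^M\to[0,\infty]$ is convex, lower-semicontinuous, proper (finite somewhere), and coercive (its sublevel sets are bounded).
\end{itemize}

\subsection{The Representer Theorem}

\subsubsection{Main Result}

\begin{theorem}[Guillemet and Unser]\label{th:main}
Under Assumptions 1 to 5, the set $\mathcal V$ is nonempty, convex, and weak$^\star$-compact, and it equals the weak$^\star$-closed convex hull of its extreme points. Each extreme point can be written as
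\begin{equation}\label{eq:spline}
\bb f=\bb q+\bb G_{\Ls}\ast\bb m,\qquad
\bb m=\begin{cases}
\sum_{k=1}^K\bb a_k\odot\bm\delta_{\bb x_k},\quad\bb x_k\in\R^D,&\text{for outer norms},\\[2pt]
\sum_{k=1}^K\bb a_k\delta_{x_k},\quad x_k\in\R,&\text{for inner norms},
\end{cases}
\end{equation}
where $\bb q\in\NL$, $0\le K\le M-N$, and every $\bb a_k/\norm{\bb a_k}_{\Z'}$ is an extreme point of the unit ball of $\norm{\cdot}_{\Z'}$.
\end{theorem}

The sums in \cite{GU} are written with exactly $M-N$ terms, which amounts to padding ours with zero weights. The heart of the proof is the following dimension count. Both statements are proved in Appendix \ref{app:main}.

\begin{lemma}\label{lem:rank}
Under Assumptions 1 to 5, let $\bb f$ be an extreme point of $\mathcal V$. The pieces of any splitting of $\Ls\{\bb f\}$ span a space of dimension at most $M-N$. In particular, $\Ls\{\bb f\}$ is a linear combination of at most $M-N$ of them.
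\end{lemma}

\subsubsection{Discussion on the Number of Knots}

For inner norms, \eqref{eq:spline} has at most $M-N$ knots, shared by all components. For outer norms, it leaves room for $D(M-N)$ scalar Dirac masses. Corollary \ref{cor:count}, also proved in Appendix \ref{app:main}, improves on this as soon as $D\ge2$ and $M-N\ge2$.

\begin{corollary}\label{cor:count}
Under Assumptions 1 to 5 with an outer norm, let $\bb f$ be an extreme point of $\mathcal V$. Let $K_d$ be the number of points in the support of the $d$th component of $\Ls\{\bb f\}$. Then
\[
K_1+\dots+K_D\le M-N+D-1.
\]
\end{corollary}

An extreme solution for an outer norm is therefore described by at most $2(M-N+D-1)+N$ real parameters. The count in \cite[Section 4.2.2]{GU} is $2D(M-N)+N$. Moreover, the bounds on the number of knot locations for the two families differ by only $D-1$, whatever the number of measurements.

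\section{Example}

We show that the bound of Corollary \ref{cor:count} is attained for all $M$ and $D$ when $\Ls=\bb I$, in which case $N=0$. Take the Euclidean outer norm and the hat functions $v_k(x)=\max(0,1-2|x-k|)$. Set
\[
\bb V\{\bb f\}=\Big(\sum_{d=1}^D\langle f_d,v_1\rangle,\ \langle f_1,v_2\rangle,\dots,\langle f_1,v_M\rangle\Big),
\qquad\bb y=(DM-M+1,1,\dots,1).
\]
Let $E(\bb y,\bb z)$ be $0$ if $\bb z=\bb y$ and $\infty$ otherwise. Assumptions 1 to 5 hold. If $\bb V\{\bb f\}=\bb y$, then summing the measurements gives
\[
DM=\Big\langle f_1,\sum_{k=1}^Mv_k\Big\rangle+\sum_{d=2}^D\langle f_d,v_1\rangle\le\sum_{d=1}^D\norm{f_d}_{\M}\le\sqrt D\,\norm{\bb f}.
\]
Equality holds throughout exactly when each $f_d$ is a nonnegative measure of mass $M$, carried by $\{1,\dots,M\}$ for $d=1$ and by $\{1\}$ for $d\ge2$. Exactly one feasible measure has these properties:
\[
f_1=\delta_1+\dots+\delta_M,\qquad f_2=\dots=f_D=M\delta_1.
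\]
It is the unique minimizer, and $K_1+\dots+K_D=M+D-1$.

\section{Conclusion}

The form of the extreme solutions follows from one dimension count, applied to two splittings of the same measure. The operator $\Ls$ enters the count only through its surjectivity and the dimension of its null space. The norm enters only through the way in which it splits. The convex geometry needed to find the atoms takes place entirely in $\R^D$.

\appendix
\section{Appendix}

\subsection{Proofs of Section \ref{sec:measures}}\label{app:measures}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:norm}}]
Both expressions in \eqref{eq:norms} equal $\sum_d\norm{m_d}_{\M}$ when $\norm{\cdot}_{\Z'}$ is the $\ell_1$ norm. The equivalence thus follows from that of all norms on $\R^D$. It remains to write $\norm{\cdot}$ as a supremum of weak$^\star$-continuous seminorms.

In the outer case, the Riesz theorem and monotonicity show that $\norm{\bb m}$ is the supremum of $\norm{(\langle m_d,v_d\rangle)_{d=1}^D}_{\Z'}$ over all $v_1,\dots,v_D$ in the unit ball of $\C_0(\R)$.

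In the inner case, let $U\subset\R^D$ be the unit ball of the norm dual to $\norm{\cdot}_{\Z'}$. By \eqref{eq:norms}, $\norm{\bb m}$ is the supremum of $|\int\bb v\cdot\mathrm d\bb m|$ over the $U$-valued simple Borel functions $\bb v$. The $U$-valued $\C_0$ functions give the same supremum, since the two classes have the same closure in $L^1(\sum_d|m_d|)$. Indeed, a $U$-valued $\C_0$ function is a uniform limit of $U$-valued simple functions. Conversely, approximate a $U$-valued simple function by compactly supported continuous functions, and compose these with the Euclidean projection onto $U$, which is $1$-Lipschitz.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:split}}]
\emph{Outer norms.} For each $d$, choose $\theta_{d,1},\dots,\theta_{d,R}\ge0$ with sum $1$ such that
\[
\norm{m_d|_{B_i}}_{\M}=\theta_{d,i}\norm{m_d}_{\M}.
\]
If $m_d=0$, any choice will do. For $\bb i=(i_1,\dots,i_D)\in\{1,\dots,R\}^D$, set $\theta_{\bb i}=\prod_d\theta_{d,i_d}$ and define $\bm\mu_{\bb i}$ by
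\begin{equation}\label{eq:product}
[\bm\mu_{\bb i}]_d=\Big(\prod_{d'\ne d}\theta_{d',i_{d'}}\Big)\,m_d|_{B_{i_d}}.
\end{equation}
Summing first over the indices $i_{d'}$ with $d'\ne d$, and then over $i_d$, gives $\sum_{\bb i}[\bm\mu_{\bb i}]_d=m_d$. Moreover, $\norm{[\bm\mu_{\bb i}]_d}_{\M}=\theta_{\bb i}\norm{m_d}_{\M}$, with the same factor for every $d$. Hence $\norm{\bm\mu_{\bb i}}=\theta_{\bb i}\norm{\bb m}$. Since $\sum_{\bb i}\theta_{\bb i}=1$, this is a splitting.

\emph{Inner norms.} Take the pieces $\bb m|_{B_i}$. Partitions of the sets $B_i$ combine into a partition of $\R$, so $\sum_i\norm{\bb m|_{B_i}}\le\norm{\bb m}$. The triangle inequality gives the reverse bound.
\end{proof}

\subsection{Proofs of Section \ref{sec:space}}\label{app:space}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:L}}]
Over $\mathbb C$, the scalar operator $\mathrm P=\det(\Ls)$ is a nonzero constant times a product of factors $\D-\alpha=\mathrm e^{\alpha x}\,\D\,\mathrm e^{-\alpha x}$. Each factor is onto, because every distribution has a primitive. It has a one-dimensional null space and the causal Green's function $\mathrm e^{\alpha x}1_{[0,\infty)}(x)$. Composing the factors and taking real parts, we see that $\mathrm P$ maps $\mathcal D'(\R)$ onto itself, has a finite-dimensional null space, and has a causal Green's function $g$.

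The adjugate matrix $\Ls^{\sharp}$ satisfies $\Ls\Ls^{\sharp}=\Ls^{\sharp}\Ls=\mathrm P\,\bb I$. It follows that $\Ls$ is onto, that $\NL\subset(\ker\mathrm P)^D$, and that $\bb G_{\Ls}=\Ls^{\sharp}\{g\,\bb I\}$ is a causal Green's matrix. The difference $\bb H$ of two causal Green's matrices satisfies $\mathrm P\{\bb H\}=\bb 0$, so $\bb H=g\ast\mathrm P\{\bb H\}=\bb 0$.
\end{proof}

\subsection{Proofs of Section \ref{sec:main}}\label{app:main}

Since $\bb V$ is onto and $E(\bb y,\cdot)$ is proper, there is an $\bb f_0$ with $\J(\bb f_0)<\infty$. In particular, $\J$ is finite on $\mathcal V$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:rank}}]
Let $\mathcal W$ be the span of the pieces $\bm\mu_j$. By Proposition \ref{prop:L}, the preimage $\Ls^{-1}(\mathcal W)\subset\M_{\Ls}$ has dimension $\dim\mathcal W+N$. It suffices to show that $\bb V$ is injective on this preimage.

Let $\bb V\{\bb h\}=\bb 0$ and $\Ls\{\bb h\}=\sum_jt_j\bm\mu_j$. After rescaling $\bb h$, we may assume that $|t_j|\le1$ for all $j$. Then
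\[
\norm{\Ls\{\bb f+\bb h\}}+\norm{\Ls\{\bb f-\bb h\}}\le\sum_j(1+t_j)\norm{\bm\mu_j}+\sum_j(1-t_j)\norm{\bm\mu_j}=2\norm{\Ls\{\bb f\}}.
\]
Since $\bb f\pm\bb h$ have the same measurements as $\bb f$, we get $\J(\bb f+\bb h)+\J(\bb f-\bb h)\le2\J(\bb f)$. Both $\bb f+\bb h$ and $\bb f-\bb h$ are therefore minimizers, and the extremality of $\bb f$ forces $\bb h=\bb 0$.

For the last assertion, choose a basis of $\mathcal W$ among the pieces.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
\hfill\\
\textbf{Step 1: Existence and compactness.} By Proposition \ref{prop:norm} and Assumptions 2 and 5, $\J$ is convex and weak$^\star$-lower-semicontinuous. Hence $\mathcal S=\{\bb f:\J(\bb f)\le\J(\bb f_0)\}$ is nonempty and weak$^\star$-closed. On $\mathcal S$, the measure $\Ls\{\bb f\}$ is bounded because $E\ge0$, and $\bb V\{\bb f\}$ is bounded by coercivity. In the coordinates \eqref{eq:coord}, write
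\[
\bb V\{\bb f\}=\bb A\{\Ls\{\bb f\}\}+\bb C\,\bm\Phi\{\bb f\}.
\]
The linear map $\bb A$ is weak$^\star$-continuous, hence bounded. The matrix $\bb C$ is injective by Assumption 3. Thus $\bm\Phi\{\bb f\}$ is also bounded on $\mathcal S$, and $\mathcal S$ is weak$^\star$-compact by the Banach--Alaoglu theorem. Consequently, $\J$ attains its minimum, and $\mathcal V$ is a nonempty, convex, weak$^\star$-closed subset of $\mathcal S$. The Krein--Milman theorem completes the first assertion.

Now let $\bb f$ be an extreme point of $\mathcal V$, and set $\bb m=\Ls\{\bb f\}$.

\medskip\noindent
\textbf{Step 2: The support is finite.} Suppose that the support of some $m_d$ contains $M-N+1$ points. Cut $\R$ halfway between consecutive ones. This gives $M-N+1$ intervals, and the restriction of $m_d$ to each of them is nonzero. By Lemmas \ref{lem:split} and \ref{lem:rank}, however, $m_d$ is a linear combination of at most $M-N$ measures, each carried by a single interval. This is a contradiction.

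\medskip\noindent
\textbf{Step 3: The atoms.} Partition $\R$ into finitely many intervals, each containing at most one point of the support of $\bb m$. The pieces given by Lemma \ref{lem:split} are now spikes, and we discard those that are zero. By Minkowski's theorem, the weight $\bb w$ of each remaining spike is a finite sum
\[
\bb w=\sum_l\alpha_l\bb e_l,\qquad\alpha_l>0,\qquad\sum_l\alpha_l=\norm{\bb w}_{\Z'},
\]
where the $\bb e_l$ are extreme points of the unit ball of $\norm{\cdot}_{\Z'}$. The spike therefore splits into the atoms with weights $\alpha_l\bb e_l$ at the same location. We obtain a splitting of $\bb m$ into atoms.

By Lemma \ref{lem:rank}, $\bb m$ is a linear combination of at most $M-N$ atoms. Nonzero multiples of atoms are atoms, so $\bb m$ has the form stated in \eqref{eq:spline}. Finally, $\Ls\{\bb G_{\Ls}\ast\bb m\}=\bb m$, so $\bb q=\bb f-\bb G_{\Ls}\ast\bb m$ belongs to $\NL$.
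\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:count}}]
We may assume that $\bb m=\Ls\{\bb f\}\ne\bb 0$. Take the partition of Step 3 and the pieces \eqref{eq:product}. Fix $\bb i$ with $\theta_{\bb i}>0$, so that $\bm\mu_{\bb i}\ne\bb 0$. For each $d$, there are at least $K_d-1$ indices $j\ne i_d$ with $m_d|_{B_j}\ne0$. For each such pair $(d,j)$, select the piece whose index is $\bb i$ with $i_d$ replaced by $j$. Among the selected pieces and $\bm\mu_{\bb i}$, it is the only one whose $d$th component is nonzero on $B_j$. The selected pieces and $\bm\mu_{\bb i}$ are therefore linearly independent, and Lemma \ref{lem:rank} gives
\[
1+\sum_{d=1}^D(K_d-1)\le M-N.\qedhere
\]
\end{proof}

\end{document}
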